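# Accumulation of Sub-Sampling Matrices without Oversampling: The Exact Threshold for Gaussian Behavior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accumulative sub-sampling adds up $m$ randomly signed sub-sampling matrices, and it tends to a Gaussian sketch as $m\to\infty$. Its known guarantees require a projection dimension that exceeds the rank $s$ of the data by at least a constant factor. We determine how many accumulations are needed when the projection dimension equals $s$. Suppose the sampling probabilities are at least $\beta$ times the normalized leverage scores. If $m\beta-\log s\to\infty$, then for every subspace the smallest singular values of the square sketch, and the finite-dimensional marginals of its inverse Gram matrix, have the same limit laws as for a Gaussian sketch. If $m\beta-\log s$ is bounded above, the sketch can be singular with probability bounded away from zero. The proof uses no independence among coordinates. It follows an elimination process in which the unused samples define the metric and leverage scores are almost conserved. As an application, Student intervals for sketched least squares are asymptotically exact with a single residual degree of freedom.

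## 1 Introduction

The cost of fitting a model to randomly projected data is governed by the projection dimension $d$. Gaussian sketches are the benchmark for accuracy, because their distribution theory is exact at every $d$, but they are expensive to apply. Importance sampling is cheap, but it needs a large $d$ when the sampling probabilities are poor.

To be precise, let $U\in\mathbb R^{n\times s}$ be an orthonormal basis of the subspace of interest, with rows $U_{(j)}$. Suppose the available probabilities satisfy
$$p_j\ge \beta\,|U_{(j)}|^2/s,\qquad j\in[n], \tag{1.1}$$
for some $\beta\in(0,1]$. Chen and Yang [1] proposed a $d\times n$ sketch $\Pi$ in which each row adds up $m$ randomly signed samples. They proved that $\Pi U$ has constant distortion when $d\gtrsim s\log^2 n$ and $md\gtrsim \beta^{-1}s\log^3n$.

Their motivation was the central limit theorem, and their experiments compare $\Pi$ with a Gaussian sketch of the *same* dimension. This raises a question that distortion bounds do not answer. How large must $m$ be for $\Pi$ to behave like a Gaussian sketch when $d$ is as small as possible?

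**Contribution 1: The exact accumulation threshold at $d=s$.** We prove that if $m\beta-\log s\to\infty$, then for all $U$ and $\{p_j\}$ satisfying (1.1),
$$\mathbb P\{s\,\sigma_{\min}(\Pi U)>t\}\longrightarrow e^{-t-t^2/2},\qquad t\ge0 .$$
This is Edelman's law for Gaussian matrices. The condition on $m$ is also necessary, so the coupon-collector obstruction determines the worst-case threshold up to its additive term. There is no dependence on $n$. At this threshold the rows of $\Pi U$ can still be far from Gaussian: for a coordinate subspace they have only about $\log s$ nonzero entries.

**Contribution 2: Gaussian distribution theory for sketched estimators.** We obtain Wishart limits for any fixed number of extra rows, and the Gaussian first-order formula for the inverse Gram matrix when that number grows. The former gives asymptotically exact confidence intervals for sketched least squares at the smallest possible sketch size.

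### 1.1 Related work

Accumulative sub-sampling is closely related to leverage score sparsified embeddings [2], which Dereziński [3] compared with sub-Gaussian designs. Chenakkod, Dereziński, Dong and Rudelson [4] reached $d=(1+\eta)s$ for fixed $\eta>0$ with polylogarithmic sparsity. For the oblivious SparseStack sketch, Tropp [5] proved the lower distortion bound at logarithmic sparsity, and Heidary [6] proved both bounds. These embedding results keep $d/s$ away from one. Yang [7] obtained Gaussian accuracy with fixed oversampling, for fixed rank and random singular vectors.

For square matrices, Tao and Vu [9] extended Edelman's law [8] to i.i.d. entries with enough moments. Che and Lopatto [10] treated sparse matrices with polynomially growing degree. Basak and Rudelson [11] located the invertibility threshold of sparse Bernoulli matrices at expected degree $\log s$. These arguments use independent entries, which $\Pi U$ does not have.

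Two earlier ideas enter our proof. The reduction of the smallest singular values to a small, nearly Gaussian matrix is due to Tao and Vu [9]. Following a compensated inverse as rows are added is the idea behind the barrier method [12] and the method of random characteristics [13]. Here the compensator is the Gram matrix of the samples that have not yet been used.

### 1.2 Paper outline

Section 2 fixes notation, and Section 3 describes the elimination process. Section 4 states the results, and Section 5 applies them. The main proofs are in the appendices.

## 2 Background and Notations

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The $j$-th row of $A$, viewed as a column, is $A_{(j)}$, and $A_S$ consists of the rows indexed by $S$. Singular values are ordered increasingly: $\sigma_1\le\sigma_2\le\cdots$. The Wishart law $\mathcal W_k(\nu)$ is that of $G^TG$ for a $\nu\times k$ standard Gaussian matrix $G$. Positive constants $C,c$ may change from line to line.

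**Definition 2.1 (Accumulative sub-sampling [1]).** The $d\times n$ matrix $\Pi$ has independent rows distributed as
$$\frac1{\sqrt{md}}\sum_{k=1}^m\frac{\varepsilon_k e_{j_k}}{\sqrt{p_{j_k}}},$$
where the indices $j_k\sim\{p_j\}$ and the uniform signs $\varepsilon_k$ are all independent.

We work with a slightly larger class.

**Definition 2.2.** A $d\times s$ matrix $Z$ is an *$(m,\mu)$-accumulation* if its rows are independent and each is the sum of $m$ independent copies of a symmetric random vector $\xi$ satisfying
$$\mathbb E\,\xi\xi^T=I_s/m,\qquad |\xi|^2\le s/\mu\quad\text{almost surely}.$$

Taking traces shows that $\mu\le m$. Under (1.1), $Z=\sqrt d\,\Pi U$ is an $(m,m\beta)$-accumulation. In all limits below, $m$, $\mu$ and the law of $\xi$ may vary arbitrarily with the dimension.

## 3 Accumulative Sub-Sampling as an Elimination Process

### 3.1 Revealing the block-wise factor

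Let $d=s$. Call the $ms$ summands $\xi_j$ the *samples*, and call their list the *pool*. By exchangeability and symmetry, we may first draw the pool, then split it uniformly into $s$ groups of size $m$, and finally add up each group with fresh signs. This is the factorization $\Pi=\Pi_1\Pi_2$ of [1]. We condition on the pool and reveal the groups one at a time.

Suppose $r$ groups remain. Let $Z_1$ contain the $s-r$ revealed rows, and put $N=\ker Z_1$. Let $J$ index the $mr$ unused samples, let $\Xi$ have rows $\xi_j^T$ for $j\in J$, and put $q(v)=|\Xi v|^2$. We call this a *state of order $r$* if $\dim N=r$ and $q$ is positive definite on $N$.

For any basis matrix $V$ of $N$, define
$$M=V(V^T\Xi^T\Xi V)^{-1}V^T,\qquad H=\Xi M\Xi^T,\qquad \ell_j=H_{jj}.$$
Then $H$ is an orthogonal projection of rank $r$, and the $\ell_j$ are the current *leverage scores*. For $x\in\mathbb R^s$ and $a=\Xi Mx$,
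$$Ha=a,\qquad |a|^2=x^TMx=\max_{v\in N\setminus\{0\}}\frac{(x^Tv)^2}{q(v)},\qquad a_j^2\le \ell_j|a|^2. \tag{3.1}$$
Let $X$ be the right inverse of $Z_1$ whose columns minimize $q$. Put $Y=\Xi X$ and $E=Y^TY$. Minimality gives $HY=0$.

A *step* reveals a uniform $m$-subset $S\subset J$ and signs $\varepsilon\in\{\pm1\}^S$, which give the row $z=\Xi_S^T\varepsilon$. Put
$$\Gamma=H_{SS},\qquad F=(I-\Gamma)^{-1},\qquad R=\varepsilon^T(F-I)\varepsilon,\qquad W=F-\frac{F\varepsilon\varepsilon^TF}{R}.$$

**Lemma 3.1.** If $\|\Gamma\|<1$ and $R>0$, the step produces a state of order $r-1$ with
$$M'=M+M\Xi_S^TW\Xi_SM,\qquad X'=\big[\,X+M\Xi_S^TWY_S,\ \ M\Xi_S^TF\varepsilon/R\,\big],$$
$$E'=\begin{pmatrix}E-Y_S^TWY_S&-Y_S^TF\varepsilon/R\\ -\varepsilon^TFY_S/R&1/R\end{pmatrix}.$$
If $\|\Gamma\|\le1/2$, then $0\preceq M'\preceq2M$.

*Proof.* First delete $S$ from $q$ and keep $N$. The Woodbury identity and the normal equations give
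$$M_-=M+M\Xi_S^TF\Xi_SM,\qquad X_-=X+M\Xi_S^TFY_S,\qquad E_-=E-Y_S^TFY_S.$$
Thus $M_-z=M\Xi_S^TF\varepsilon$, $z^TM_-z=R$ and $z^TX_-=\varepsilon^TFY_S$.

Let $v=M_-z/R\in N$. Then $z^Tv=1$. In the reduced form, $v$ has squared length $1/R$ and is orthogonal both to $N\cap z^\perp$ and to the columns of $X_-$. Hence $M'=M_--Rvv^T$ and $X'=[X_--vz^TX_-,\,v]$, which give the formulas. Finally, $M_-\preceq M/(1-\|\Gamma\|)$. ∎

### 3.2 Overview of proof techniques

Deleting a group increases $M$, and imposing its row as a constraint decreases $M$. When all leverage scores are at most $\theta$, these effects cancel in expectation up to a relative drift of about $\theta^{3/2}/r$. In our setting $\theta\asymp1/\log s$, so the total drift vanishes. A drift of order $\theta/r$ would not be small enough.

The main task is to keep *all* leverage scores small. The direct variance bound falls short of what a union bound needs by a constant factor. We improve it using short time windows: within a window, inner products barely change, while most of the samples correlated with a given vector are used up.

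Near the threshold, the pool can cover a few directions poorly. We deal with these by revealing the affected groups first. We then run the process down to a large fixed order, where a finite-dimensional central limit theorem applies.

## 4 Theoretical Results for Accumulative Sub-Sampling

Our main result concerns square sketches. It is proved in Appendix B.

**Theorem 4.1.** Let $Z$ be an $s\times s$ $(m,\mu)$-accumulation, where $s\to\infty$ and $\mu-\log s\to\infty$. Then $Z$ is invertible with probability tending to one, and the following hold for every fixed $k$.

1. The vector $\sqrt s\,(\sigma_1(Z),\dots,\sigma_k(Z))$ has the same limit law as for a standard Gaussian matrix. In particular, $\mathbb P\{\sqrt s\,\sigma_1(Z)>t\}\to e^{-t-t^2/2}$ for $t\ge 0$.
2. For any deterministic $k\times s$ matrices $T$ with orthonormal rows,
$$\big(T(Z^TZ)^{-1}T^T\big)^{-1}\Rightarrow\mathcal W_k(k).$$

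The condition on $\mu$ cannot be weakened.

**Theorem 4.2.** Let $d=s\to\infty$ and $m\beta\le\log s+b$ for a fixed $b\in\mathbb R$. There are $U$ and $\{p_j\}$ satisfying (1.1) such that
$$\limsup\ \mathbb P\{\Pi U\text{ is invertible}\}\le\exp(-e^{-b}).$$

Passing to subsequences, we conclude that the square sketch has the Gaussian limits for all inputs satisfying (1.1) **if and only if $m\beta-\log s\to\infty$**.

**Remark.** Uniform sampling satisfies (1.1) with $\beta=s/n$ for every $U$. It therefore gives an oblivious sketch with these limits that uses each data row $\log s+\omega(1)$ times on average.

The square case also yields results for larger $d$. Theorems 4.2 and 4.3 are proved in Appendix C.

**Theorem 4.3.** Let $Z$ be a $d\times s$ $(m,\mu)$-accumulation, where $d\ge s$, $d\to\infty$ and $\mu-\log d\to\infty$.

1. If $d-s$ is fixed and $T$ is as in Theorem 4.1, then $\big(T(Z^TZ)^{-1}T^T\big)^{-1}\Rightarrow\mathcal W_k(k+d-s)$.
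2. If $d-s\to\infty$, then $(d-s)\,x^T(Z^TZ)^{-1}x\to1$ in probability for any deterministic unit vectors $x$.

## 5 Applications to Statistical Computation

### 5.1 Inference for sketched least squares

Let $A\in\mathbb R^{n\times k}$ have full column rank, and let $y\notin\operatorname{range}A$. Let $\hat b$ be the least squares coefficient for $(A,y)$, and $\tilde b$ the one for $(\Pi A,\Pi y)$. For Gaussian sketches, the exact law of $\tilde b$ is known [14].

**Corollary 5.1.** Let $d=k+\nu$, with $\nu\ge1$ fixed and $k\to\infty$. Suppose (1.1) holds for the range of $[A,y]$, and $m\beta-\log k\to\infty$. Put $\tilde\sigma^2=|\Pi(y-A\tilde b)|^2/\nu$. For any deterministic $x\ne0$,
$$\frac{x^T(\tilde b-\hat b)}{\tilde\sigma\sqrt{x^T(A^T\Pi^T\Pi A)^{-1}x}}\Rightarrow t_\nu .$$

*Proof.* Reparametrize so that $A$ has orthonormal columns and $x=e_1$. Append the normalized residual to $A$ to obtain $U$, so that $s=k+1$. Let $T$ select the first and last coordinates.

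Then $G=(T(Z^TZ)^{-1}T^T)^{-1}$ is the Gram matrix of these two columns of $Z$ after the other columns are projected out. The statistic therefore equals $\sqrt\nu\,G_{12}/\sqrt{\det G}$. By Theorem 4.3, $G\Rightarrow\mathcal W_2(\nu+1)$, and under that law the ratio is $t_\nu$. ∎

**Complexity analysis.** Given a sampler for $\{p_j\}$, and with $m$ near the threshold, forming the sketch costs $O(\beta^{-1}k^2\log k)$. The remaining computation costs $O(k^3)$, independently of $\beta$ and $n$.

### 5.2 Low-rank approximation at the target rank

Let $A_k$ be the best rank-$k$ approximation of $A$, with left singular vectors $U_k$. Let $\hat A$ be the projection of $A$ onto the row space of $\Pi A$.

**Corollary 5.2.** Let $d=k\to\infty$. If (1.1) holds for $U_k$ and $m\beta-\log k\to\infty$, then $\|A-\hat A\|_F\le O_P(k)\,\|A-A_k\|_F$.

*Proof.* As in [15], compare $\hat A$ with $U_k(\Pi U_k)^{-1}\Pi A$ to obtain
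$$\|A-\hat A\|_F^2\le\|A-A_k\|_F^2+\sigma_1(\Pi U_k)^{-2}\,\|\Pi(A-A_k)\|_F^2.$$
Now use Theorem 4.1, the bound $\mathbb E\,\Pi^T\Pi\preceq I$, and Markov's inequality. ∎

The factor $k$ is not claimed to be optimal. Taking $A$ to be the square root of a kernel matrix gives a trace bound for Nyström approximation.

## 6 Conclusion

Accumulative sub-sampling reproduces the Gaussian hard-edge and Wishart laws on every subspace with no oversampling. In the worst case over inputs, this takes no more samples than are needed to span the subspace. The results are asymptotic. Useful convergence rates, and the law of the least singular value when $1\ll d-s\ll s$, are not addressed here.

## A Useful facts

**Sampling without replacement [16, 17].** Let $S$ be a uniform subset of $J$ of a given size, and put $\pi=|S|/|J|$. If $0\preceq P_j\preceq bI_k$ and $\|\sum_JP_j\|\le a$, then
$$\mathbb P\Big\{\Big\|\sum_SP_j\Big\|\ge u\Big\}\le k\,(e\pi a/u)^{u/b}. \tag{A.1}$$
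If $u_j\in[0,1]$ and $\lambda>0$, then
$$\mathbb P\Big\{\sum_Su_j\le u\Big\}\le\exp\Big(\lambda u-(1-e^{-\lambda})\,\pi\sum_Ju_j\Big). \tag{A.2}$$
Bernstein's inequality holds as it does for sampling with replacement.

**Matrix Laplace bound [18].** If $0\preceq P_j\preceq I_s$ are independent and $\sum_j\mathbb EP_j=\mu I$, then for every real $\lambda$,
$$\mathbb E\operatorname{tr}e^{\lambda\sum_jP_j}\le s\exp\big((e^\lambda-1)\mu\big). \tag{A.3}$$

**Freedman's inequality [19].** Consider a martingale started at zero with increments bounded by $b$. The probability that its absolute value reaches $u$ while its predictable variance is at most $v$ is at most
$$2\min\Big\{\exp\Big(-\frac{u^2}{2(v+bu)}\Big),\ \Big(\frac{ev}{bu}\Big)^{u/b}\Big\}. \tag{A.4}$$

**Random signs.** We use Hoeffding's and Khintchine's inequalities, and the bound $\|\varepsilon^TP\varepsilon-\operatorname{tr}P\|_{L^p}\le C_p\|P\|_F$.

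**Gaussian matrices.** Let $B$ be an $r\times r$ standard Gaussian matrix.

- Any fixed number of the smallest values $\sqrt r\,\sigma_i(B)$ converge jointly to positive finite limits [8, 20].
- If $B'$ omits $l\ge2$ columns of $B$, then $\mathbb E\operatorname{tr}(B'^TB')^{-1}=(r-l)/(l-1)$.
- If $T$ is $k\times r$ of rank $k$, then $(T(B^TB)^{-1}T^T)^{-1}$ is Wishart with $k$ degrees of freedom and scale $(TT^T)^{-1}$ [21, Theorem 3.2.11].

## B Proof of Theorem 4.1

### B.1 One step

Call a step at order $r$ *regular* if $\|\Gamma\|\le1/2$ and $R\ge\log^{-4}r$. Call it *strong* if, in addition, $R\ge1/2$. On a regular step put $\hat W=W$ and $\rho=1/R$. Otherwise put $\hat W=0$ and $\rho=0$, and read every product containing $\rho$ as zero. Define
$$f_j=\frac1{1-\ell_j},\qquad R_0=\sum_{j\in S}(f_j-1),\qquad \bar R=\max\{R_0,\tfrac12\},\qquad w_j=f_j-\frac{f_j^2}{\bar R}.$$
In this subsection the state is fixed, and $\mathbb E_j,\mathbb P_j$ denote conditioning on $j\in S$.

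**Lemma B.1.** Suppose $\max_j\ell_j\le\theta\le K/\log r$, and $r$ is large in terms of $K$. For unit vectors $a,b\in\mathbb R^J$, the following hold with constants depending only on $K$.

(a) $|w_j|\le C$, $\ |\mathbb E_jw_j|\le C(\theta^{3/2}+1/r)$, $\ \mathbb E_jw_j^2\le C\theta$, and $\mathbb P_j\{|w_j|>\theta^{1/4}\}\le Ce^{-c/\sqrt\theta}$.

(b) The error $\mathcal D=a_S^T\hat Wb_S-\sum_Sw_ja_jb_j$ satisfies $|\mathbb E\mathcal D|+\mathbb E\mathcal D^2\le Cr^{-1-c}$.

(c) $\mathbb P_j\{\text{not strong}\}\le Cr^{-c}$, $\ \mathbb E(\rho-1)^2\le C(\theta+r^{-c})$, and $\mathbb E(\rho\,\varepsilon^TFa_S)^2\le Cr^{-1}\log^8r$.

(d) $\mathbb P\{\text{not regular}\}\le\mathbb P\{\operatorname{tr}\Gamma<2\log^{-4}r\}+C/(r\log^2r)$.

*Proof.* (a) Put $\bar\theta=r^{-1}\sum_k\ell_k^2$, so that $1/m\le\bar\theta\le\theta$. Given $j\in S$, let
$$\Delta=\sum_{k\in S\setminus\{j\}}(f_k-1)-1 .$$
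The sum runs over a uniform $(m-1)$-subset of $mr-1$ indices. Since $f_k-1=\ell_k+\ell_k^2+O(\theta^2\ell_k)$ and $\sum_k\ell_k=r$, the finite-population formulas give
$$\mathbb E_j\Delta=\bar\theta-\frac1m+O(\theta^2+\theta/r),\qquad \operatorname{Var}_j\Delta=\bar\theta-\frac1m+O(\theta^2+\theta/r).$$
Bernstein's inequality gives $\mathbb P_j\{|\Delta|>u\}\le Ce^{-c\min(u^2,u)/\theta}$, and hence $\mathbb E_j|\Delta|^3\le C\theta^{3/2}$.

For $|\Delta|\le1/2$ we have $w_j=f_j\Delta/(f_j+\Delta)$, and $w_j$ is always bounded. Therefore $|w_j|\le C|\Delta|$ and
$$w_j=\Delta-\Delta^2+O(\theta\Delta^2+|\Delta|^3).$$
The two terms $\bar\theta-1/m$ cancel in expectation, and (a) follows.

(b), (c) Let $\Gamma^\circ$ be the off-diagonal part of $\Gamma$. Put $\gamma=\|\Gamma^\circ\|_F$ and $F_0=\operatorname{diag}(f_j)_{j\in S}$. Since $H$ is a projection of rank $r$, we have $\mathbb E_j\gamma^2\le2/r$. If $\|\Gamma\|>1/2$, then $\gamma>1/4$. Otherwise $F-F_0=F\Gamma^\circ F_0$, so
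$$\|F-F_0\|_F\le4\gamma,\qquad |\operatorname{tr}(F-F_0)|=|\operatorname{tr}((F-F_0)\Gamma^\circ F_0)|\le8\gamma^2.$$
In this case, taking norms over the signs only,
$$\|R-R_0\|_{L^p}\le C_p(\gamma+\gamma^2). \tag{B.1}$$

Let $\zeta=\min(1,\gamma)+\mathbf 1\{R_0<3/4\}$. Then $\mathbb E_j\zeta^2\le C/r+Ce^{-c/\theta}\le Cr^{-c}$. A step with $\|\Gamma\|\le1/2$, $R_0\ge3/4$ and $|R-R_0|\le1/4$ is strong. Thus, given $S$, (B.1) implies
$$\|\mathbf 1\{\text{not strong}\}\|_{L^4}\le C\zeta,\qquad \|\rho-1/\bar R\|_{L^4}\le C\zeta\log^4r.$$
These bounds, the tail bound for $\Delta$, and Khintchine's inequality prove (c). Here we use that $\mathbb E$ is the average of the $\mathbb E_j$.

Put $W_0=F_0-F_0\varepsilon\varepsilon^TF_0/\bar R$. The same bounds and Hölder's inequality give, for fixed $S$,
$$\|a_S^T(\hat W-W_0)b_S\|_{L^2}\le C\zeta\,|a_S||b_S|\log^4r.$$
An index lies in $S$ with probability $1/r$, and two distinct indices do so with probability at most $1/r^2$. Therefore
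$$\mathbb E\,\zeta|a_S||b_S|\le\frac1r\max_j\mathbb E_j\zeta,\qquad \mathbb E\,\zeta^2|a_S|^2|b_S|^2\le\frac1r\max_j\mathbb E_j\zeta^2+\frac4{r^2}.$$
The diagonal of $W_0$ is $(w_j)_{j\in S}$. Its off-diagonal part contributes mean zero and second moment at most $C/r^2$. This proves (b).

(d) By (A.1), outside an event of probability $r^{-2}$ we have $\|\Gamma\|\le C/\log r$ and $\operatorname{tr}\Gamma\le C$. Then $\gamma^2\le C/\log r$. Fix such an $S$.

If $R_0\ge3/4$, (B.1) with $p=6$ bounds the probability of an irregular step by $C\gamma^2/\log^2r$. If $2\log^{-4}r\le R_0<3/4$, (B.1) with $p=2$ bounds it by $C\gamma^2\log^8r$. Conditioning on two indices being in $S$ and applying Bernstein's inequality gives $\mathbb E\gamma^2\mathbf 1\{R_0<3/4\}\le Cr^{-1-c}$. Since $\mathbb E\gamma^2\le1/r$ and $R_0\ge\operatorname{tr}\Gamma$, (d) follows. ∎

Let $P,Q$ be matrices with rows indexed by $J$, and put $D=P_S^T\hat WQ_S$. Summing (a) and (b) over the entries gives
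$$\begin{aligned}\|\mathbb ED\|_F&\le C\,\frac{\theta^{3/2}+r^{-c}}r\,\|P\|_F\|Q\|_F,\\ \mathbb E\|D\|_F^2&\le\frac{C\theta}r\sum_j|P_{(j)}|^2|Q_{(j)}|^2+\frac C{r^{1+c}}\|P\|_F^2\|Q\|_F^2.\end{aligned} \tag{B.2}$$
When $P=Q$, both bounds also hold for $\operatorname{tr}D$, using Minkowski's inequality for the errors in (b).

### B.2 Preparing the pool

Put $L=\log s$. Decreasing $\mu$ if necessary, we may assume $\mu\le2L$. Fix deterministic matrices $T$ with $s$ columns and $\|T\|_F=1$.

**Lemma B.2.** There is an absolute constant $K\ge1$ with the following property. With probability tending to one, we can reveal $h\le s^{0.02}$ groups, leaving the remaining grouping and signs uniform, and obtain a state of order $s_0=s-h$ such that:

(a) $\max_j\ell_j\le K/L$.

(b) There are $u_j\in[0,1]$ with $\ell_j\ge u_j/L^2$ and $|s_0^{-1}\sum_Ju_j-\mu|\le1$.

(c) $\|sTMT^T-TT^T\|_1+\|TX\|_F+s^{-1}\operatorname{tr}E=o_P(1)$.

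*Proof.* Assertions about random quantities in this proof hold with probability tending to one.

*Step 1: the spectrum of the pool.* Put
$$\Sigma=s^{-1}\sum_j\xi_j\xi_j^T,\qquad \bar M=(s\Sigma)^{-1},\qquad \bar\ell_j=\xi_j^T\bar M\xi_j,\qquad u_j=\mu|\xi_j|^2/s.$$
Apply (A.3) to $\mu\Sigma$ with $\lambda=1$, $\lambda=-\log\mu$ and $\lambda=-6$. Markov's inequality gives, respectively,
$$\|\Sigma\|\le4,\qquad\lambda_{\min}(\Sigma)\ge\frac1{\mu\log\mu},\qquad\#\{i:\lambda_i(\Sigma)<10^{-3}\}\le s^{0.01}.$$
The second bound uses $se^{-\mu}\to0$. The first gives $\bar\ell_j\ge u_j/(8L)$. By Chebyshev's inequality, $s^{-1}\sum_ju_j=\mu+o_P(1)$.

Call $j$ *heavy* if $\bar\ell_j>2000/L$, and *light* otherwise. Eigenvalues that are at least $10^{-3}$ contribute at most $1000/L$ to each $\bar\ell_j$. The others contribute at most $s^{0.01}$ to $\sum_j\bar\ell_j$. Hence the set $\mathcal H$ of heavy indices has size $h\le s^{0.02}$.

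*Step 2: the test matrix.* The matrix $\Sigma-I$ is a sum of i.i.d. centered terms of norm at most $1/\mu$, and $\|\mathbb E(\Sigma-I)^2\|\le1/\mu$. Expanding the fourth power, with Cauchy–Schwarz for the crossing pairing, gives $\|\mathbb E(\Sigma-I)^4\|\le4/\mu^2$. For $\lambda\ge1/(\mu\log\mu)$,
$$(\lambda-1)^2/\lambda\le2(\lambda-1)^2+4(\mu\log\mu)(\lambda-1)^4.$$
Therefore $\alpha:=\operatorname{tr}\big(T(\Sigma-I)^2\Sigma^{-1}T^T\big)=o_P(1)$, uniformly in $T$. It follows that
$$\|T(\Sigma^{-1}-I)T^T\|_1\le\alpha+\|T(\Sigma-I)\|_F=o_P(1).$$

The same estimates hold for the matrix $\Sigma_-$ that omits $\xi_1$. With $x=\xi_1/|\xi_1|$ we have $\bar\ell_1\le x^T\Sigma_-^{-1}x/\mu$. Hence $\mathbb P\{1\in\mathcal H\mid\xi_1\}\to0$ uniformly in $\xi_1$. Consequently,
$$s\sum_{j\in\mathcal H}|T\bar M\xi_j|^2\le2\alpha+\frac2s\sum_{j\in\mathcal H}|T\xi_j|^2=o_P(1). \tag{B.3}$$

*Step 3: revealing the heavy groups.* Condition on the pool. The heavy samples lie in distinct groups with probability at least $1-h^2/s$. Condition on this event, and let $Z_1$ consist of the rows of these groups. Their light parts $S_1,\dots,S_h$ are disjoint uniform $(m-1)$-subsets of the light indices. Denote the signed sums over these parts by $y_1,\dots,y_h$.

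Write $q_I(v)=\sum_{j\in I}(\xi_j^Tv)^2$, and let $\bar q$ be this sum over the whole pool. For a constant $\eta\in(0,1]$, let $M^\eta$ be the inverse of the matrix of the form $q_{\rm light}+\eta q_{\mathcal H}$. We have $\sum_{j,k\text{ light}}(\xi_j^TM^\eta\xi_k)^2\le s$. Hence the Gram matrix $(y_i^TM^\eta y_{i'})_{i,i'}$ differs from
$$\operatorname{diag}\Big(\sum_{j\in S_i}\xi_j^TM^\eta\xi_j\Big)_{i\le h}$$
by a matrix whose expected squared Frobenius norm is at most $Ch^2/s$.

First take $\eta=1$. By (A.2) with $\lambda=1$, each $\sum_{S_i}u_j$ exceeds $L/10$ except with probability $s^{-1/2}$. So the diagonal entries above are at least $1/80$. The cross terms between the $y_i$ and the heavy samples have total mean square at most $Ch^2/s$. The Gram matrix of the heavy samples is positive semidefinite. Thus
$$Z_1\bar MZ_1^T\succeq cI. \tag{B.4}$$

Next take $\eta$ small. By (A.1), each diagonal entry exceeds $1/(4\eta)$ with probability at most $(8e\eta)^{L/8000}\le1/s$. Hence
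$$\sum_i(y_i^Tv)^2\le\frac{q_{\rm light}(v)+\eta q_{\mathcal H}(v)}{2\eta}\quad\text{for all }v.$$
On $N=\ker Z_1$ the left side equals $q_{\mathcal H}(v)$, so $\bar q\le2q_{\rm light}/\eta$ on $N$. Also, (A.1) gives $q_{S_1\cup\dots\cup S_h}\le\eta\bar q/4$. The form $q$ of the unused samples therefore satisfies
$$q\le\bar q\le4q/\eta\quad\text{on }N. \tag{B.5}$$
By (B.4) and (B.5) we have a state, and $M\preceq C\bar M$. This proves (a).

*Step 4: the size of the change.* Let $I$ index all used samples, and put
$$X^\circ=\bar MZ_1^T(Z_1\bar MZ_1^T)^{-1},\qquad M^\circ=\bar M-X^\circ Z_1\bar M.$$
Thus $M^\circ$ is defined like $M$, with $\bar q$ in place of $q$. By (B.4) and (B.5),
$$0\le x^T(\bar M-M^\circ)x\le C|Z_1\bar Mx|^2,$$
$$0\le x^T(M-M^\circ)x\le Cq_I(M^\circ x)\le Cq_I(\bar Mx)+C|Z_1\bar Mx|^2.$$
Given the pool, the final bound in each line has expectation at most $Cq_{\mathcal H}(\bar Mx)+C(h/s)\,x^T\bar Mx$. Summing over the rows $x$ of $T$ and using (B.3) controls the first term of (c).

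Summing instead over all $x=\xi_j$ gives $\sum_J|\ell_j-\bar\ell_j|=O_P(h)$. Reset $u_j$ to zero whenever $j\in I$ or $\ell_j<\bar\ell_j/2$. This removes total weight $O_P(hL)$, which proves (b).

By (B.4), each column of $X^\circ$ has $\bar q\le C$. By minimality, each column of $X$ has $q\le C$. The columns of $X-X^\circ$ lie in $N$, so (B.5) shows that those of $X$ also have $\bar q\le C$. Hence $\operatorname{tr}E\le Ch$ and $\|TX\|_F^2\le Ch\operatorname{tr}(T\bar MT^T)=O_P(h/s)$. This completes (c). ∎

### B.3 Leverage scores along the process

We now index quantities by the order of the state, and write $\|x\|_r^2=x^TM_rx$.

Fix $\kappa\in(0,1)$. Start from a state of large order $r_0$ with $\max_j\ell_j\le K/\log r_0$, and consider orders $r\ge r_0^\kappa$. Choose $x_1,\dots,x_{r_0}$ orthonormal for $M_{r_0}$, and put $\tau_r=\sum_i\|x_i\|_r^2$. Since $\ker M_{r_0}\subset\ker M_r$, Cauchy–Schwarz gives
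$$\|x\|_r^2\le\tau_r\|x\|_{r_0}^2\quad\text{for all }x. \tag{B.6}$$

Say that a regular step *strikes* $x$ if it is not strong and $a=\Xi Mx$ satisfies $|a_S|^2>r_0^{-c_1}|a|^2$. Choose the constant $c_1>0$ small. As long as $\max_j\ell_j\le2K/\log r_0$, Lemma B.1(c) and Markov's inequality give
$$\mathbb P\{\text{the step at order }r\text{ strikes }x\mid\text{past}\}\le r_0^{-c_1}/r. \tag{B.7}$$

**Lemma B.3.** Put $\delta=C(\log r_0)^{-1/4}$, where $C$ depends on $K$ and $\kappa$. With probability at least $1-r_0^{-10}$, there is a set $\mathcal F$ with $\sum_{\mathcal F}\ell_j(r_0)\le r_0^{-10}$ such that the following hold at every order $r\ge r_0^\kappa$ reached by regular steps, for every $j\in J_r$.

- If $j\in\mathcal F$, then $\ell_j(r)\le2r_0^{-9}$.
- If $j\notin\mathcal F$, then $\ell_j(r)\le(1+\delta)\ell_j(r_0)$.
- If $j\notin\mathcal F$ and $\xi_j$ has not been struck, then $\ell_j(r)\ge(1-\delta)\ell_j(r_0)$.

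*Proof.* In this proof only, $L=\log r_0$ and $\theta=2K/L$. We write "w.o.p." for "with probability at least $1-r_0^{-A}$", where $A$ is any prescribed constant. Other constants may depend on $A$.

Stop at the first irregular step, or when $\max_j\ell_j>\theta$, or when $\tau_r>2r_0$. Fix $x$ with $\|x\|_{r_0}=1$. While studying $x$, stop also when $\|x\|_r>2$.

*Step 1: a martingale estimate.* Fix $y$, and put $a=\Xi Mx$ and $b=\Xi My$. Define
$$D_r=a_S^T\hat Wb_S\,\mathbf 1\{\text{this step does not strike }x\},\qquad D'_r=\sum_Sw_j\mathbf 1\{|w_j|\le\theta^{1/4}\}\,a_jb_j.$$
Set both to zero if the process has stopped or $\|y\|_r>2$. Both are bounded by a constant, the first by Lemma 3.1.

By (A.1), w.o.p. $\|\Gamma\|\le C\theta$. Since $Ha=a$ and $Hb=b$, this gives $|a_S|,|b_S|\le C\sqrt\theta$, and hence $|D'_r|\le C\theta^{5/4}$.

At most $4\sqrt r$ indices have $a_j^2>r^{-1/2}$. By (A.1), w.o.p. at most $C$ of them lie in $S$, and the other indices contribute at most $Cr^{-1/2}$ to $|a_S|^2$. Apply Hoeffding's inequality to these other indices and to $(F-I)a_S$. It gives, w.o.p.,
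$$|\varepsilon^TFa_S|\le C\sqrt\theta+C\sqrt L\,(r^{-1/4}+\theta^{3/2})\le C\sqrt\theta,$$
and likewise for $b$. Thus $|D_r|\le C\theta$ w.o.p. on strong steps. On other regular steps that do not strike $x$, the same bound follows from $|a_S|\le2r_0^{-c_1/2}$, $1/R\le L^4$, and the w.o.p. bound $|\varepsilon^TFa_S|\le C\sqrt L|a_S|$.

Conditionally on the past, Lemma B.1 and (B.7) give
$$|\mathbb ED_r|\le\frac{C\theta^{3/2}}r,\qquad\mathbb E(D'_r)^2\le\frac{C\theta}r\sum_ja_j^2b_j^2+\frac C{r^2},\qquad\mathbb E(D_r-D_r')^2\le\frac{e^{-c\sqrt L}}r.$$
Truncate $D'_r$ and $D_r-D'_r$ at their w.o.p. bounds, which changes their means negligibly, and center them. Apply the first bound in (A.4) to $D'_r$. Apply the second bound, with $u=CL^{-1/2}$, to $D_r-D'_r$. For any fixed interval of orders, we obtain w.o.p. the implication
$$\sum_r\frac\theta r\sum_ja_j^2b_j^2\le CL^{-3/2}\quad\Longrightarrow\quad\Big|\sum_rD_r\Big|\le C'L^{-1/4}. \tag{B.8}$$
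The sums include only orders at which the process is running and $\|y\|_r\le2$.

*Step 2: short windows.* Let $r'=\lceil re^{\sqrt L}\rceil$, and assume $r'\le r_0$. By (3.1), $\sum_ja_j^2b_j^2\le16\theta$. So the premise of (B.8) always holds between orders $r'$ and $r$.

Apply (B.8) to $y=\xi_j/\sqrt\theta$ for the at most $r_0^4$ indices with $\ell_j(r_0)\ge r_0^{-3}$. For the other indices, (B.6) gives $|a_j|\le C/r_0$. Thus, w.o.p., whenever the process is running at order $r$ and $x$ was not struck in the window,
$$\max_{j\in J_r}|a_j(r)-a_j(r')|^2\le C\theta L^{-1/2}.$$

Given the state at order $r'$, the set $J_r$ is a uniform subset of $J_{r'}$ of density at most $e^{-\sqrt L}$. By (A.1), w.o.p. $\sum_{J_r}a_j(r')^2\le CL^{-1/2}$. Combining the two estimates,
$$\sum_{J_r}a_j(r)^4\le2\sum_{J_r}a_j(r)^2\Big(a_j(r')^2+|a_j(r)-a_j(r')|^2\Big)\le C\theta L^{-1/2}. \tag{B.9}$$

*Step 3: the whole interval.* By (B.7), w.o.p. $x$ is struck at most $C$ times. The orders not covered by (B.9) lie within one window after the start or after a strike. They therefore satisfy $\sum1/r\le C\sqrt L$. So the premise of (B.8) holds for $y=x$ on the whole interval, since the sum there is at most $C\theta^2\sqrt L$.

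A strike increases $\|x\|_r^2$ by at most $a_S^TFa_S\le C\theta$. Hence, w.o.p., $\|x\|_r^2\le1+\delta$ up to and including the stopping order. If $x$ has not been struck, then also $\|x\|_r^2\ge1-\delta$. In particular, the rule $\|x\|_r>2$ is never triggered.

Apply this conclusion to every $x_i$, by a union bound. Apply it also to each normalized sample, and let $\mathcal F$ be the set of samples for which it fails. Samples with $\ell_j(r_0)=0$ keep leverage zero. Since $\sum_j\ell_j(r_0)=r_0$, Markov's inequality gives the stated bound on $\mathcal F$, and (B.6) then controls its members. These bounds show that neither $\tau_r>2r_0$ nor $\max_j\ell_j>\theta$ stops the process. ∎

Return to $L=\log s$, and put $\theta_r=2K/L+r^{-2}$. For a large fixed integer $r_*$, let $\mathcal A$ be the event that the preparation in Lemma B.2 succeeds, all steps from order $s_0$ down to order $r_*$ are regular, and $\max_j\ell_j(r)\le\theta_r$ throughout.

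**Lemma B.4.** We have $\liminf_{s\to\infty}\mathbb P(\mathcal A)\ge1-C/\log r_*$. Moreover, $\mathbf 1_{\mathcal A}\max_j\ell_j(r_*)\to0$ in probability.

*Proof.* Take $\kappa=1/(16K)$ and $s_{i+1}=\lceil s_i^\kappa\rceil$. For $r_*\le r\le s_1$ we have $\theta_r\le1/(6\log r)$.

Apply Lemma B.3 successively from $s_0,s_1,\dots$. The errors $\delta$ are dominated by a geometric series with sum $C(\log r_*)^{-1/4}$, so $\prod(1+\delta)\le2$. By induction, the hypothesis of that lemma holds at each $s_i$. Outside an event of probability $Cr_*^{-10}$, the bound $\max_j\ell_j(r)\le\theta_r$ thus holds as long as the steps are regular.

By Lemma B.1(d), it remains to sum the conditional probabilities of $\operatorname{tr}\Gamma<2\log^{-4}r$. For $r\le s_1$, apply (A.2) to the weights $6\ell_j\log r$ with $\lambda=1$. The probability is at most $r^{-3}$.

For $r>s_1$, use the weights of Lemma B.2, and put $u_j(r)=u_j\mathbf 1\{\ell_j(r)\ge u_j/(2L^2)\}$. We claim that, with probability tending to one, at all such orders reached by regular steps,
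$$r^{-1}\sum_{J_r}u_j(r)\ge\mu-3. \tag{B.10}$$
Bernstein's inequality gives $r^{-1}\sum_{J_r}u_j\ge\mu-2$ simultaneously for all $r>s_1$. The set $\mathcal F$ carries weight at most $L^2s_0^{-10}$. Let $\Lambda_r$ be $1/r$ times the weight of the struck samples in $J_r$, counting no strikes after the process stops.

Each sample survives a step with probability $(r-1)/r$, so $\Lambda_r$ is a nonnegative submartingale as $r$ decreases. By (B.7), $\mathbb E\Lambda_{s_1}\le CL^2s_0^{-c_1}$. Doob's inequality and Lemma B.3 now prove (B.10).

If $\operatorname{tr}\Gamma<2\log^{-4}r$, then $\sum_Su_j(r)\le1/L$. Under (B.10), inequality (A.2) with $\lambda=L$ bounds the probability of this by $Ce^{-\mu}$. The sum over all steps is at most $Cse^{-\mu}\to0$. This proves the first assertion.

For the second, use (B.6) with $r_0=\lceil\sqrt L\rceil$. Freeze the process when it violates the conditions of $\mathcal A$. The first bound in (B.2) gives $\mathbb E\tau_{r_*}\le Cr_0$. On $\mathcal A$ we therefore have $\max_j\ell_j(r_*)\le\theta_{r_0}\tau_{r_*}=O_P(L^{-1/2})$. ∎

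### B.4 Approximately conserved quantities

Write $o_*(1)$ for a quantity that tends to zero in probability when first $s\to\infty$ and then $r_*\to\infty$. Put $G_r=sTM_rT^T$.

**Lemma B.5.** At order $r=r_*$, each of the following is $o_*(1)$:
$$\|G_r-TT^T\|_F,\qquad\operatorname{tr}G_r-1,\qquad\|TX_r\|_F,\qquad\|E_r\|_F/s,\qquad\operatorname{tr}E_r/s-1.$$

*Proof.* Condition on the state of Lemma B.2, and pad $X$ and $E$ with zeros to a fixed size. Freeze the process when it violates the conditions of $\mathcal A$, or when $\operatorname{tr}G_r>2$ or $\operatorname{tr}E_r>2s$.

Put $P=\sqrt s\,\Xi MT^T$ and $Q=Y/\sqrt s$. Before freezing,
$$\|P\|_F^2\le2,\qquad\|Q\|_F^2\le2,\qquad|P_{(j)}|^2\le2\theta_r,\qquad\sum_j|Q_{(j)}|^4\le\|E_r/s\|_F^2.$$
By Lemma 3.1, apart from newly added entries, the increments of $G$, $TX$ and $E/s$ are
$$P_S^T\hat WP_S,\qquad P_S^T\hat WQ_S,\qquad -Q_S^T\hat WQ_S.$$
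The newly added entries occupy distinct positions. By Lemma B.1(c), their total expected squared norm is at most $CL^9/s$.

Put $\delta=L^{-1/2}+r_*^{-c}$. Then
$$\sum_{r\ge r_*}\frac{\theta_r^{3/2}+r^{-c}}r\le C\delta,\qquad\sum_{r\ge r_*}\frac{\theta_r}r\le C,$$
where the sums run up to $s_0$. Split each sum of increments into its drift and a martingale, and apply (B.2). For $G$, $\operatorname{tr}G$ and $TX$, the mean square of the sum is at most $C\delta$.

For $g_r=\mathbb E\|E_r/s\|_F^2$, the same calculation gives
$$g_r\le o(1)+C\delta+C\sum_{t>r}\frac{\theta_t}t\,g_t.$$
Gronwall's inequality yields $g_r\le C\delta+o(1)$. The trace version of (B.2) now shows that $\operatorname{tr}E/s=s^{-1}\sum\rho+o_*(1)$, where the sum is over the steps performed. By Lemma B.1(c), $s^{-1}\sum\mathbb E|\rho-1|\to0$.

The frozen process thus ends with $\operatorname{tr}G=1+o_*(1)$ and $\operatorname{tr}E/s\le1+o_*(1)$. So the two trace rules cause freezing with vanishing probability. By Lemma B.4, the same is true of the other rules. When there is no freezing, the number of steps is $s-o(s)$, and all five assertions follow. ∎

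### B.5 The last rows

Let $r=r_*$. Choose the basis $V$ of $N$ so that $V^T\Xi^T\Xi V=rI$. Then $VV^T=rM$. Let $\Pi_1$ be the $r\times|J|$ matrix, with entries in $\{0,\pm1\}$, that records the remaining groups and signs. Put
$$B=\Pi_1\Xi V,\qquad\Phi=YY^T/s,\qquad\Omega=r\,\Pi_1\Phi\Pi_1^T.$$
Since $HY=0$, we have $\Phi\Xi V=0$. Expanding in the signs, for a fixed state,
$$\mathbb E\Omega=(\operatorname{tr}\Phi)I,\qquad\mathbb E\|\Omega-\mathbb E\Omega\|_F^2\le Cr^2\|\Phi\|_F^2,\qquad\operatorname{Var}(\operatorname{tr}\Omega)\le2r\|\Phi\|_F^2.$$
Lemma B.5 therefore gives
$$\operatorname{tr}\Omega/r=1+o_*(1),\qquad\|\Omega\|_F/r=o_*(1). \tag{B.11}$$

**Lemma B.6.** Fix $r$. Along any sequence of states with $\max_j\ell_j\to0$ and $\operatorname{tr}\Phi\le2$, the matrix $B$ is asymptotically standard Gaussian and asymptotically independent of $\Omega$.

*Proof.* The matrices $\Omega$ are tight, so it suffices to factor the joint characteristic function. Fix $r\times r$ matrices $\Lambda$ and $\Theta=\Theta^T$. Let $i(j)$ be the group containing $j$. Then $\langle\Lambda,B\rangle=g^T\varepsilon$ and $\langle\Theta,\Omega\rangle=\varepsilon^TQ\varepsilon$, where
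$$g_j=\Lambda_{(i(j))}^TV^T\xi_j,\qquad Q_{jk}=r\,\Theta_{i(j)i(k)}\Phi_{jk}.$$
Both $|g|$ and $\|Q\|_F$ are bounded, and $\max_j|g_j|\to0$. Chebyshev's inequality over the grouping gives $|g|^2\to\|\Lambda\|_F^2$ in probability.

For each $i$, the vectors $\Phi_{(k)}\,(\Lambda_{(i)}^TV^T\xi_k)$, $k\in J$, sum to zero, and the sum of their squared norms tends to zero. Their sum over the $i$-th group therefore tends to zero in mean square. Hence $|Qg|\to0$ in probability. The same holds for the off-diagonal part $Q^\circ$ of $Q$.

Condition on the grouping. For $t\in[0,1]$, put
$$\psi=t\,g^T\varepsilon+\varepsilon^TQ\varepsilon,\qquad\varphi(t)=\mathbb Ee^{\mathrm i\psi},\qquad v=tg+2Q^\circ\varepsilon.$$
Both $v_j$ and $\psi-\varepsilon_jv_j$ are independent of $\varepsilon_j$. Averaging over that sign gives
$$|\mathbb E(\varepsilon_j-\mathrm iv_j)e^{\mathrm i\psi}|\le\mathbb E|\sin v_j-v_j\cos v_j|\le\mathbb Ev_j^2.$$
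Multiplying by $g_j$ and summing, we obtain
$$\varphi'(t)=-t|g|^2\varphi(t)+O\big(|Q^\circ g|+\max_j|g_j|\big).$$
Thus $\varphi(1)=e^{-\|\Lambda\|_F^2/2}\varphi(0)+o_P(1)$. Averaging over the grouping completes the proof. ∎

*Proof of Theorem 4.1.* Order the rows as they were revealed, which does not change $Z^TZ$. If $B$ is invertible, direct multiplication shows that
$$Z^{-1}=[X,\,0]+VB^{-1}[-\Pi_1Y,\ I_r].$$
By Lemmas B.4 and B.6, $Z$ is therefore invertible with probability tending to one.

Put $\tilde T=\sqrt{s/r}\,TV$, so that $\tilde T\tilde T^T=G_r$. Lemma B.5 gives $\|TX\|_F=o_*(1)$. Also $TVB^{-1}=\sqrt{r/s}\,\tilde TB^{-1}\to0$ in probability as $s\to\infty$. Hence $TZ^{-1}$ is within $o_*(1)$, in Frobenius norm, of a matrix $D$ with
$$DD^T=\tilde TB^{-1}\Omega B^{-T}\tilde T^T. \tag{B.12}$$

Wherever $B$ is invertible, the eigenvalues of (B.12) are continuous functions of the $r\times r$ matrices $\tilde T^T\tilde T$, $B$ and $\Omega$. If $T$ has a fixed number of rows, (B.12) itself is continuous in $(\tilde T,B,\Omega)$. Lemma B.6 holds along every sequence of states satisfying its hypotheses, so it applies conditionally on the state. We may therefore compute the limits with $B$ standard Gaussian and independent of $(\tilde T,\Omega)$.

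Write $B^{-1}=\sum_i\sqrt{r\lambda_i}\,v_iw_i^T$, where $\lambda_i=1/(r\sigma_i(B)^2)$. The bases $(v_i)$ and $(w_i)$ are Haar distributed, independent of each other and of $(\lambda_i)$. Then
$$\tilde TB^{-1}\Omega^{1/2}=\sum_i\sqrt{\lambda_i}\,\big(\sqrt r\,\tilde Tv_i\big)\big(\Omega^{1/2}w_i\big)^T. \tag{B.13}$$
Interlacing and the inverse Wishart mean give $\mathbb E\sum_{i>l}\lambda_i\le1/(l-1)$. So the terms of (B.13) with $i>l$ have conditional mean squared Frobenius norm at most
$$\frac{\operatorname{tr}G_r}{l-1}\cdot\frac{\operatorname{tr}\Omega}{r}.$$
For the leading terms, we use the following bound, valid for any symmetric $\Theta$ and a Haar basis:
$$\mathbb E\big(w_i^T\Theta w_{i'}-\mathbf 1\{i=i'\}\operatorname{tr}\Theta/r\big)^2\le C\|\Theta\|_F^2/r^2. \tag{B.14}$$
By (B.11) and (B.14), the vectors $\Omega^{1/2}w_i$, $i\le l$, are asymptotically orthonormal for each fixed $l$. Letting $l\to\infty$ last, we see that $\|D\|_F$ is tight. We also see that $\Omega$ may be replaced by $I$ in (B.12), with an error $o_*(1)$ in operator norm.

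For part 1, take $T=I_s/\sqrt s$. Lemma B.5 gives $\operatorname{tr}\tilde T^T\tilde T=1+o_*(1)$ and $\|\tilde T^T\tilde T\|_F=o_*(1)$. By (B.14), the vectors $\sqrt r\,\tilde Tv_i$, $i\le l$, are also asymptotically orthonormal. Thus the $k$ largest eigenvalues of $(sZ^TZ)^{-1}$ have the limit law of $(\lambda_1,\dots,\lambda_k)$, which is the Gaussian limit.

For part 2, apply the argument to $T/\sqrt k$ and rescale, so that $\tilde T\tilde T^T=I_k+o_*(1)$. The Wishart identity of Appendix A finishes the proof. ∎

## C Proofs of Theorems 4.2 and 4.3

*Proof of Theorem 4.2.* Let $U$ consist of the first $s$ columns of $I_{s+1}$. Take $p_j=\beta/s$ for $j\le s$, and $p_{s+1}=1-\beta$. Each $j\le s$ is missed by all $ms$ draws with probability
$$\pi=(1-\beta/s)^{ms}\ge(1-o(1))\,e^{-b}/s.$$
A missed index gives a zero column of $\Pi U$. Multinomial counts are negatively associated, so the probability that no index is missed is at most $(1-\pi)^s\le\exp(-e^{-b}+o(1))$. ∎

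*Proof of Theorem 4.3.* Assume $\mu\le2\log d$, and put $\nu=d-s$. The case $\nu=0$ is Theorem 4.1, so let $\nu\ge1$.

Append to each sample an independent vector $c_dg/\sqrt m$. Here $g\sim N(0,I_\nu)$ is conditioned on $|g|^2\le(m/\mu)(\nu+d^{2/3})$, and $c_d$ makes $c_dg$ isotropic. The excluded event has probability at most $\exp(-c(m/\mu)d^{1/3})$. Hence $c_d=1+O(1/d)$, and conditioning all $md$ samples changes their joint law by $o(1)$ in total variation.

The enlarged $d\times d$ matrix $Z'$ is an $(m,\mu-o(1))$-accumulation, so Theorem 4.1 applies to it. Up to $o(1)$ in total variation, $Z'=[Z,c_dG]$, where $G$ is standard Gaussian and independent of $Z$.

For part 1, apply Theorem 4.1 with $T'=\operatorname{diag}(T,I_\nu)$. The matrix $(T'(Z'^TZ')^{-1}T'^T)^{-1}$ is the Gram matrix of $[ZT^T,c_dG]$ after $Z(\ker T)$ is projected out. Its upper left $k\times k$ block is thus $(T(Z^TZ)^{-1}T^T)^{-1}$. The corresponding block of a $\mathcal W_{k+\nu}(k+\nu)$ matrix has law $\mathcal W_k(k+\nu)$.

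For part 2, let $D=1/\big(x^T(Z^TZ)^{-1}x\big)$. This is the squared length of the projection of $Zx$ onto the $(\nu+1)$-dimensional orthogonal complement of $Z(x^\perp)$. Projecting out $G$ as well leaves a uniformly random line in that complement.

The corresponding squared length for $Z'$ is therefore $DQ$, where $Q\sim\operatorname{Beta}(1/2,\nu/2)$ is independent of $D$. Theorem 4.1 gives $DQ\Rightarrow\chi^2_1$, and also $\nu Q\Rightarrow\chi_1^2$. Taking logarithms and dividing characteristic functions, we find that the characteristic function of $\log(D/\nu)$ tends to one in a neighborhood of the origin. Hence $D/\nu\to1$ in probability. ∎
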